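# The $k$-Facility Location Problem with an Unknown Prior: Minimax Bounds for Deterministic, Anonymous, Continuous Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auricchio and Zhang studied the $k$-Facility Location Problem with i.i.d. agents on a line. They showed that, if the prior is known up to location and scale, some percentile mechanism has a Bayesian approximation ratio that tends to $1$ as the number of agents grows. We determine how this limit ratio deteriorates when only a shape constraint on the prior is known. Our lower bounds hold for every deterministic, anonymous, continuous mechanism that is truthful in dominant strategies. We first prove that a percentile mechanism is minimax optimal among these mechanisms, for every $k$ and every translation-invariant class of priors with finite mean and a positive continuous density on an interval. We then compute the minimax ratio as $k$ grows. For log-concave priors it is $\pi^2/8+O(1/k)$, and percentiles placed at the Chebyshev nodes achieve this estimate. For $s$-concave densities it is bounded if $s>-1/2$, equal to $(1+o(1))\ln k$ if $s=-1/2$, and linear in $k$ if $s<-1/2$.

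**Keywords:** Bayesian Mechanism Design · Facility Location Problem · Prior-Independent Mechanisms

## 1 Introduction

In the $k$-Facility Location Problem ($k$-FLP), $n$ agents report their positions on a line, a mechanism opens $k$ facilities, and each agent pays its distance to the nearest one. It is a basic problem of Mechanism Design without money [14], and its worst case is discouraging. For $k\ge3$, no deterministic, anonymous, truthful mechanism has a bounded approximation ratio [8].

Auricchio and Zhang [1] showed that the picture changes when the positions are drawn independently from a prior $\mu$. They analysed the *percentile mechanisms* [15], which open the facilities at fixed order statistics of the reports. For a suitable percentile vector $\vec v_\mu$, the ratio between the expected cost and the expected optimal cost tends to $1$.

Two of their theorems reduce what the designer needs to know. The vector $\vec v_\mu$ does not depend on the location or scale of $\mu$ [1, Theorem 8]. For compactly supported priors, it also remains nearly optimal under small perturbations in the $W_\infty$ distance [1, Theorem 9].

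Both theorems still require the shape of $\mu$ to be known, at least approximately. Indeed, the normal, exponential and uniform laws have three different optimal vectors when $k=3$ [1, Table 1]. We ask how far this requirement can be relaxed. Does one vector serve every log-concave prior, or every unimodal one? Can a truthful mechanism do better than a fixed vector by inferring the shape from the reports?

### 1.1 Our Contribution

We call a mechanism *admissible* if it is deterministic, anonymous, continuous, and truthful in dominant strategies. For a class $\mathcal C$ of priors, let $R_k(\mathcal C)$ be the best limit ratio that one admissible mechanism guarantees on all of $\mathcal C$. The limit $n\to\infty$ is taken separately for each prior. All priors satisfy the basic assumptions of Section 2, which include a finite mean.

Our first result is structural and holds for every $n$. Define the *rank* of a facility as the number of agents weakly to its left. Take two profiles with distinct entries, one entirely to the right of the other. Under an admissible mechanism, each rank in the right profile exceeds the corresponding rank in the left profile by at most $k(k+1)$, whatever the shapes of the two profiles (Theorem 1).

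We deduce that an admissible mechanism gains nothing, in the minimax sense, from trying to infer the shape. On every translation-invariant class, $R_k(\mathcal C)$ is attained by a percentile mechanism (Theorem 2).

We then estimate $R_k$ along the standard scale of $s$-concave densities, as summarized in Table 1. The constant $\pi^2/8\approx1.234$ is already forced by the translates of the exponential law and of its mirror image. Thus the guarantee of [1, Theorem 8] cannot be extended even from one location-scale family to two. On the other hand, as $k\to\infty$, covering all log-concave priors costs no more than covering these two families.

| Class of priors | $R_k$ | Theorem |
|---|---|---|
| log-concave ($s=0$) | $\pi^2/8+O(1/k)$ | 3 |
| $s$-concave, $-1/2<s<0$ | $\Theta_s(1)$ | 4 |
| $s$-concave, $s=-1/2$ | $(1+o(1))\ln k$ | 5 |
| $s$-concave, $s<-1/2$ | $\Theta_s(k)$ | 4 |
| unimodal | $\Theta(k)$ | 4 |

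*Table 1. The minimax limit ratio of admissible mechanisms.*

### 1.2 Related Work

Sui, Boutilier and Sandholm [15] introduced the percentile mechanisms and tuned them on samples from the prior. The closest results to ours are those of [1] and its journal version [2], where the percentile vector is tailored to a given prior. Zampetakis and Zhang [17] study a Bayesian model with a single facility. For the prior-independent benchmark in general, see [10]. Recent work on several facilities obtains worst-case guarantees through randomization [3, 12]. Those mechanisms lie outside the class considered here.

For one facility, Moulin [13] characterized the anonymous truthful rules as medians with phantom voters. Heo [11] characterized the rules for two facilities that consist of two such medians. That result assumes continuity, anonymity and truthfulness over single-peaked preferences. It also assumes a *users only* axiom, which limits the influence of agents on facilities they do not use. We do not assume this axiom, and admissible mechanisms need not be median rules (Remark 1). Theorem 1 is an approximate substitute for such a characterization, valid for every $k$.

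The functional $\int\sqrt\rho$ that we use comes from Zador's asymptotic formula in quantization theory [9]. The functional $\int\sqrt{F(1-F)}$ in Lemma 5 is central in [4]. The proof of that lemma uses a classical integral identity, a case of Feynman's parametrization. It also identifies the law of a random average from its Stieltjes transform, a technique used by Van Assche [16].

Arcsine-spaced quantiles appear, for a different purpose, in the $t$-digest [6]. The scale of $s$-concave densities goes back to Borell [5]. The value $s=-1/2$ is known in auction theory as a sufficient condition for Myerson regularity [7].

## 2 Preliminaries

**The $k$-Facility Location Problem.** Throughout, $k\ge2$. Given facilities $\vec y=(y_1\le\dots\le y_k)$, an agent at $x$ pays $c(x,\vec y)=\min_j|x-y_j|$. The Social Cost at a profile $\vec x\in\mathbb R^n$ is $SC(\vec x,\vec y)=\frac1n\sum_i c(x_i,\vec y)$. Its minimum over $\vec y$ is $SC_{opt}(\vec x)$.

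**Admissible Mechanisms.** A mechanism $f$ specifies, for each $n>k$, a map $\vec x\mapsto f(\vec x)=(y_1(\vec x)\le\dots\le y_k(\vec x))$. It is *admissible* if each of these maps is continuous, invariant under permutations of the agents, and truthful:
$$c(x_i,f(\vec x))\le c(x_i,f(x_i',\vec x_{-i}))\qquad\text{for all }\vec x,\ i,\ x_i'.$$
No relation between the maps for different $n$ is required.

**The Percentile Mechanisms.** A *percentile vector* satisfies $0\le v_1\le\dots\le v_k\le1$. We always set $v_0=0$ and $v_{k+1}=1$. The mechanism $\mathcal{PM}_{\vec v}$ opens facility $j$ at the $(\lfloor(n-1)v_j\rfloor+1)$-th smallest report. It is truthful [15], and hence admissible.

**Basic Assumptions.** A *prior* is a probability measure $\mu$ with finite first moment, supported on an interval, whose density $\rho$ is positive and continuous in the interior of that interval. We write $F$ for its distribution function and $Q:[0,1]\to[-\infty,\infty]$ for its quantile function. Thus $Q(0)$ and $Q(1)$ are the endpoints of the support. We set
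$$q=Q'=\frac1{\rho\circ Q},\qquad A=\int\sqrt\rho\,dx=\int_0^1\sqrt q\,du,\qquad m(u)=\min\{u,1-u\}.$$

**Bayesian Analysis.** Define
$$D_\mu(\vec y)=\int c(x,\vec y)\,d\mu,\qquad C_\mu(\vec v)=D_\mu(Q(v_1),\dots,Q(v_k)),\qquad O_k(\mu)=\inf_{\vec y}D_\mu(\vec y)>0.$$
A facility at $\pm\infty$ is at infinite distance from every agent. In [1], the last two quantities are written $W_1(\mu,\nu_{Q_{\vec v}})$ and $W_1(\mu,\nu^{(k)})$.

Since $Q(F(y))$ is the projection of $y$ onto the support, we have $D_\mu(\vec y)\ge C_\mu(F(y_1),\dots,F(y_k))$. Hence $O_k(\mu)=\inf_{\vec v}C_\mu(\vec v)$. The uniform law on an interval of length $\ell$ has $O_k=\ell/(4k)$.

Let $\vec X_n$ be an i.i.d. sample from $\mu$, with empirical measure $\mu_n$. Since $c(\cdot,\vec y)$ is 1-Lipschitz, $|SC(\vec X_n,\vec y)-D_\mu(\vec y)|\le W_1(\mu_n,\mu)$ for all $\vec y$. A finite first moment implies $\mathbb E[W_1(\mu_n,\mu)]\to0$ [4]. Therefore the *limit ratio* of $f$ satisfies
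$$B(f,\mu):=\limsup_{n\to\infty}\frac{\mathbb E[SC(\vec X_n,f(\vec X_n))]}{\mathbb E[SC_{opt}(\vec X_n)]}=\limsup_{n\to\infty}\frac{\mathbb E[D_\mu(f(\vec X_n))]}{O_k(\mu)}.\tag{1}$$
Our object of study is
$$R_k(\mathcal C)=\inf_{f\text{ admissible}}\ \sup_{\mu\in\mathcal C}B(f,\mu).$$

**Shape Constraints.** Let $\mathcal C_0$ be the class of priors with log-concave density. For $s<0$, let $\mathcal C_s$ be the class of priors for which $\rho^s$ is convex in the interior of the support. These classes grow as $s$ decreases, consist of unimodal priors, and are invariant under translations, dilations and reflections. The class $\mathcal C_{-1/2}$ contains every Pareto law and every Student law with finite mean.

If $-1<s\le0$ and $\mu\in\mathcal C_s$, then
$$J=q^{-(1+s)}\ \text{ is concave on }(0,1).\tag{2}$$
Indeed, its derivative at $u=F(x)$ is $\frac{1+s}{s}(\rho^s)'(x)$, or $(\ln\rho)'(x)$ when $s=0$. For any positive concave function $J$ on $(0,1)$,
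$$J(u)/u\ \text{ is non-increasing},\qquad J(u)/(1-u)\ \text{ is non-decreasing}.\tag{3}$$

## 3 The Minimax Optimality of the Percentile Mechanisms

In this section, $f$ is an arbitrary admissible mechanism. We first bound how its ranks can vary, and then turn this bound into a statement about limit ratios.

### 3.1 The Ranks of an Admissible Mechanism

Fix $n$. A profile is *generic* if its entries are distinct. The *rank* of facility $j$ is
$$r_j(\vec x)=\#\{i:x_i\le y_j(\vec x)\}.$$
We begin with the usual option-set argument.

**Lemma 1.** *Suppose that no facility of $f(\vec x)$ is located at $x_i$. Then, for every $j$ and every report $t$, the point $y_j(t,\vec x_{-i})$ lies strictly on the same side of $x_i$ as $y_j(\vec x)$.*

*Proof.* Agent $i$ has positive cost. By truthfulness, the continuous function $t\mapsto y_j(t,\vec x_{-i})$ never takes the value $x_i$. ∎

Anonymity turns this into a bound on the influence of a single agent.

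**Lemma 2.** *If two generic profiles $\vec x,\vec x'$ differ in one entry, then $|r_j(\vec x)-r_j(\vec x')|\le k+1$ for every $j$.*

*Proof.* Let the profiles differ in entry $i$, and assume $y_j(\vec x)\le y_j(\vec x')$. Consider an agent $l\ne i$ with $y_j(\vec x)<x_l<y_j(\vec x')$. Let $g(a,b)$ be the position of facility $j$ when $l$ reports $a$, $i$ reports $b$, and the other reports are unchanged. Thus
$$g(x_l,x_i)<x_l<g(x_l,x_i').$$
Suppose that neither $f(\vec x)$ nor $f(\vec x')$ has a facility at $x_l$. Applying Lemma 1 to agent $l$ in both profiles gives
$$g(x_i',x_i)<x_l<g(x_i,x_i'),$$
which contradicts anonymity.

Hence $x_l$ is one of the $k-1$ points $y_{j+1}(\vec x),\dots,y_k(\vec x),y_1(\vec x'),\dots,y_{j-1}(\vec x')$. The only other agents that can be counted in exactly one of the two ranks are $i$ and an agent located at $y_j(\vec x')$. ∎

Applied $n$ times, Lemma 2 gives only a trivial bound. The next theorem shows that the errors do not accumulate if the agents are moved in a suitable order.

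**Theorem 1.** *Let $f$ be admissible, and let $\vec x,\vec x'\in\mathbb R^n$ be generic with $\max_ix_i<\min_ix_i'$. Then, for every $j$,*
$$r_j(\vec x')\le r_j(\vec x)+k(k+1).$$
*In particular, if $f$ commutes with translations, then $r_j$ varies by at most $k(k+1)$ over all generic profiles.*

*Proof.* By anonymity, we may take both profiles to be increasing. Put $r=r_j(\vec x)$ and $r'=r_j(\vec x')$, and assume $r'>r$. Define a generic profile $\vec z$ by $z_i=x_i$ for $i\le r$ and $z_i=x_i'$ for $i\ge r'$, with the remaining entries chosen distinct in $(x_n,x_1')$. We bound $r_j(\vec z)$ from both sides.

Start from $\vec x$ and treat the agents $i=r+1,\dots,n$ in this order. If the current outcome has a facility at $x_i$, *skip* agent $i$. Otherwise, change its report to $z_i$. Let $d$ be the number of agents skipped so far. We claim that $j+d\le k$ at all times, and that the current outcome satisfies
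$$y_{j+d}<x_i\ \text{ before agent $i$ is treated},\qquad y_{j+d}\le x_i\ \text{ afterwards}.$$

The first inequality holds for $i=r+1$ by the definition of $r$. If agent $i$ is moved, Lemma 1 preserves it. If agent $i$ is skipped, then $x_i=y_l$ for some $l>j+d$, so $j+d+1\le k$ and $y_{j+d+1}\le x_i$. Since $x_i<x_{i+1}$, the claim follows by induction.

The final profile $\vec w$ is generic and differs from $\vec z$ in $d\le k-j$ entries. Moreover, $y_j(\vec w)\le x_n$, and exactly $r+d$ entries of $\vec w$ are at most $x_n$. So $r_j(\vec w)\le r+d$. Moving the skipped agents one at a time and applying Lemma 2, we get
$$r_j(\vec z)\le r+(k+2)(k-j).$$

Now start from $\vec x'$ and treat the agents $i=r'-1,\dots,1$ by the same rule. All of them lie strictly to the left of $y_j(\vec x')$. By the mirror argument, $d'\le j-1$ agents are skipped, and the final profile $\vec w'$ satisfies $y_j(\vec w')\ge x_1'$. Since $r'-1-d'$ entries of $\vec w'$ are smaller than $x_1'$, Lemma 2 gives
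$$r_j(\vec z)\ge r'-1-(k+2)(j-1).$$
Therefore $r'-r\le1+(k+2)(k-1)<k(k+1)$.

For the last assertion, translate either profile to the right of the other. ∎

*Remark 1.* Theorem 1 fails without anonymity, as a dictatorship shows. It also fails without continuity. Under a majority vote between the outcomes $(0,10)$ and $(4,5)$, we have $r_1=0$ when all agents are near $1$, and $r_1=n$ when all are near $3$.

An admissible mechanism can nevertheless let a facility depend on agents who do not use it. Let $y_2=2$, and let $y_1$ be the median of the reports and of the phantoms $(l+\sigma)/(n+1)$, $0\le l\le n$, where $\sigma=e^{-(\max_ix_i-2)_+}$. Only agents to the left of $2$ care about $y_1$. Such an agent can change $\sigma$ only by reporting a point beyond $2$, which lowers the phantoms. This does not help an agent to the right of $y_1$. For an agent to the left of $y_1$, at most one phantom crosses $y_1$ leftwards while the agent itself crosses rightwards, so $y_1$ does not decrease.

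### 3.2 From Ranks to Limit Ratios

Let $\mu^a$ denote the translate of $\mu$ by $a$.

**Theorem 2.** *For every admissible $f$ there is a percentile vector $\vec v$ such that, for every prior $\mu$,*
$$\sup_{a\in\mathbb R}B(f,\mu^a)\ \ge\ \frac{C_\mu(\vec v)}{O_k(\mu)}\ \ge\ B(\mathcal{PM}_{\vec v},\mu).$$
*The second inequality holds for every percentile vector. Consequently, for every translation-invariant class $\mathcal C$ of priors,*
$$R_k(\mathcal C)=\min_{\vec v}\ \sup_{\mu\in\mathcal C}\frac{C_\mu(\vec v)}{O_k(\mu)},\tag{4}$$
*and a percentile mechanism attains $R_k(\mathcal C)$.*

*Proof.* For $l\in\mathbb N$, consider the profile $\vec e_{l,n}=(l+i/n)_{i=1}^n$. By a diagonal argument, there is a subsequence of values of $n$ along which $r_j(\vec e_{l,n})/n$ converges for all $j$ and $l$. Call the limit $v_j^{(l)}$. By Theorem 1, it is non-increasing in $l$. Set $v_j=\lim_lv_j^{(l)}$. Then $\vec v$ is a percentile vector.

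Fix $\mu$ and $\varepsilon>0$. Choose $l$ with $v_j^{(l)}\le v_j+\varepsilon$ for all $j$. Then choose an integer $l'>l+1$ and $a\in\mathbb R$ with $\mu^a((l+1,l'))>1-\varepsilon$.

With probability tending to $1$, a sample $\vec X_n$ from $\mu^a$ is generic and has at most $\varepsilon n$ entries outside $(l+1,l')$. Move these entries into that interval one at a time, keeping the profile generic. By Lemma 2, each rank changes by at most $(k+1)\varepsilon n$. By Theorem 1, the resulting profile $\vec x$ satisfies
$$r_j(\vec e_{l',n})-k(k+1)\le r_j(\vec x)\le r_j(\vec e_{l,n})+k(k+1).$$

Now $r_j(\vec X_n)/n$ is the empirical distribution function evaluated at $y_j(\vec X_n)$. By the Glivenko–Cantelli theorem, with probability tending to $1$ along the subsequence,
$$|F(y_j(\vec X_n)-a)-v_j|\le(k+3)\varepsilon\qquad\text{for all }j.$$
Hence (1) gives
$$B(f,\mu^a)\,O_k(\mu)\ge\inf\{C_\mu(\vec u):\|\vec u-\vec v\|_\infty\le(k+3)\varepsilon\}.$$
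By Fatou's lemma, $C_\mu$ is lower semicontinuous. Letting $\varepsilon\to0$ proves the first inequality.

The second inequality is a small extension of [1, Theorem 3]. If every $Q(v_j)$ is infinite, then $C_\mu(\vec v)=\infty$. Otherwise, discard the facilities with infinite $Q(v_j)$. This leaves $C_\mu(\vec v)$ unchanged and can only increase the cost of the mechanism.

Each remaining facility converges almost surely to $Q(v_j)$, and it is uniformly integrable. Indeed, if $0<v_j<1$, its absolute value is at most a constant times $\frac1n\sum_i|X_i|$. If $v_j\in\{0,1\}$, it lies between $Q(v_j)$ and $X_1$. So the convergence holds in $L^1$. Since $D_\mu$ is Lipschitz, the inequality follows from (1).

The two inequalities give (4). The minimum is attained because a supremum of lower semicontinuous functions is lower semicontinuous. ∎

## 4 The Minimax Ratio for Log-Concave Priors

By Theorem 2, it remains to solve a minimax problem over percentile vectors. We first record two ways of evaluating the cost.

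### 4.1 Two Formulas for the Cost

A *splitting* of $\vec v$ is a choice of points $t_j\in[v_j,v_{j+1}]$, $0\le j\le k$, with $t_0=0$ and $t_k=1$. Its *weight* is the function $w$ given by $w(u)=|u-t_j|$ on $(v_j,v_{j+1})$.

**Lemma 3.** *For every prior $\mu$ and every percentile vector $\vec v$,*
$$C_\mu(\vec v)=\min\int_0^1w\,q\,du,$$
*where the minimum is over the splittings of $\vec v$. In particular, $C_\mu(\vec v)$ and $O_k(\mu)$ are non-decreasing in $q$.*

*Proof.* Send the agents with quantile in $(v_j,t_j)$ to $Q(v_j)$, and those with quantile in $(t_j,v_{j+1})$ to $Q(v_{j+1})$. By Tonelli's theorem, the first group pays
$$\int_{v_j}^{t_j}(Q(u)-Q(v_j))\,du=\int_{v_j}^{t_j}(t_j-u)\,q(u)\,du,$$
and similarly for the second. The assignment to the nearest facility has this form. ∎

For $-\infty\le a\le b\le\infty$, let
$$G(a,b)=\int_a^b\min\{x-a,b-x\}\,\rho(x)\,dx$$
be the cost of the gap $(a,b)$. With $y_0=-\infty$ and $y_{k+1}=\infty$, we have $D_\mu(\vec y)=\sum_{j=0}^kG(y_j,y_{j+1})$.

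**Lemma 4.** *If $\rho$ is log-concave, then $G(a,b)\ge\frac14\big(\int_a^b\sqrt\rho\big)^2$. If $\rho$ is positive and log-convex on $(a,b)$, the reverse inequality holds. Consequently, every $\mu\in\mathcal C_0$ satisfies*
$$C_\mu(\vec v)\ge\frac14\sum_{j=0}^k\Big(\int_{v_j}^{v_{j+1}}\sqrt q\,du\Big)^2,\qquad O_k(\mu)\ge\frac{A^2}{4(k+1)}.\tag{5}$$
*If the support of $\mu$ is compact and $\rho$ is log-convex on it, then*
$$O_k(\mu)\le\frac{A^2}{4(k-1)}.\tag{6}$$

*Proof.* A change of variables gives
$$4G(a,b)=\int_a^b\!\!\int_a^b\rho\Big(\frac{x+x'}2\Big)\,dx\,dx'.$$
Comparing the integrand with $\sqrt{\rho(x)\rho(x')}$ proves the first two claims. Summing over the gaps and using the Cauchy–Schwarz inequality gives (5). For (6), open a facility at each endpoint of the support, and let the others divide $\int\sqrt\rho$ into $k-1$ equal parts. ∎

### 4.2 The Chebyshev Percentile Mechanism

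The constant $\pi^2/8$ comes from the following sharp inequality.

**Lemma 5.** *Every $\mu\in\mathcal C_0$ satisfies*
$$\int\sqrt{F(1-F)}\,dx=\int_0^1\sqrt{u(1-u)}\,q(u)\,du\le\frac\pi8A^2.$$
*Equality holds whenever $1/q$ is affine, in particular for the uniform and exponential laws.*

*Proof.* Let $U,U',\Lambda$ be independent. Take $U$ and $U'$ uniform on $(0,1)$, and let $\Lambda$ have the arcsine density $1/(\pi\sqrt{\lambda(1-\lambda)})$. For $a,b>0$,
$$\mathbb E\Big[\frac1{\Lambda a+(1-\Lambda)b}\Big]=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{a\sin^2\theta+b\cos^2\theta}=\frac1{\sqrt{ab}}.$$
Put $V=\Lambda U+(1-\Lambda)U'$. Every positive concave $J$ then satisfies
$$\mathbb E\Big[\frac1{J(V)}\Big]\le\mathbb E\Big[\frac1{\Lambda J(U)+(1-\Lambda)J(U')}\Big]=\Big(\int_0^1J^{-1/2}du\Big)^2,\tag{7}$$
with equality if $J$ is affine.

To identify the law of $V$, take $J(u)=1-zu$ with $|z|<1$. The generating function of the Catalan numbers gives
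$$\mathbb E\Big[\frac1{1-zV}\Big]=\Big(\frac2{1+\sqrt{1-z}}\Big)^2=\sum_{l\ge0}\frac{(2l+2)!}{4^l\,(l+1)!\,(l+2)!}\,z^l.$$
These coefficients are the moments of the $\mathrm{Beta}(\frac32,\frac32)$ law. Hence $V$ has density $\frac8\pi\sqrt{u(1-u)}$. Finally, apply (7) to $J=1/q$, which is concave by (2). ∎

Set $\delta=\frac{\pi}{2(k+1)}$, and define the *Chebyshev vector* $\vec v^{\,*}$ by
$$v^*_j=\sin^2(j\delta),\qquad j=1,\dots,k.$$
For $k=2$ it is $(0.25,0.75)$, and for $k=3$ it is approximately $(0.146,0.5,0.854)$.

**Theorem 3.** *For every $k\ge2$,*
$$\frac{\pi^2}8\cdot\frac k{k+1}\ \le\ R_k(\mathcal C_0)\ \le\ \sup_{\mu\in\mathcal C_0}B(\mathcal{PM}_{\vec v^{\,*}},\mu)\ \le\ \min\Big\{\frac\pi4(k+5)\tan\delta,\ 3\Big\}.$$
*In particular, $R_k(\mathcal C_0)=\pi^2/8+O(1/k)$. The lower bound already holds for the class formed by the translates of the standard exponential law and of its mirror image.*

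*Proof. Lower bound.* Let $\mu^+$ be the standard exponential law, for which $q=1/(1-u)$. Let $\mu^-$ be its mirror image, for which $q=1/u$.

To bound their common optimal cost, use $v_j=\frac{j^2}{k(k+1)}$, $1\le j\le k$, for $\mu^-$. On the first $k$ gaps both inequalities of Lemma 4 apply, so each of these gaps costs $\frac1{k(k+1)}$. The last gap costs $\int_{v_k}^1\frac{1-u}u\,du=\ln(1+\frac1k)-\frac1{k+1}$. Therefore
$$O_k(\mu^\pm)\le\ln\Big(1+\frac1k\Big)\le\frac1{\sqrt{k(k+1)}}.$$

Now let $\vec v$ be arbitrary, and write $v_j=\sin^2\theta_j$ with $0=\theta_0\le\dots\le\theta_{k+1}=\pi/2$. By (5),
$$\begin{aligned}C_{\mu^-}(\vec v)+C_{\mu^+}(\vec v)&\ge\sum_{j=0}^k\big[(\sin\theta_{j+1}-\sin\theta_j)^2+(\cos\theta_{j+1}-\cos\theta_j)^2\big]\\&=2\sum_{j=0}^k\big(1-\cos(\theta_{j+1}-\theta_j)\big)\ \ge\ 2(k+1)(1-\cos\delta).\end{aligned}$$
The last step uses the convexity of $1-\cos$ on $[0,\pi/2]$. So one of the two priors has ratio at least
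$$(k+1)(1-\cos\delta)\sqrt{k(k+1)}\ge\frac{\pi^2}8\Big(1-\frac{\delta^2}{12}\Big)\sqrt{\frac k{k+1}}.$$
Since $1-\frac{\delta^2}{12}\ge1-\frac1{2(k+1)}\ge\sqrt{k/(k+1)}$, the lower bound follows from (4).

*Upper bound.* Let $\mu\in\mathcal C_0$ and $\theta_j=j\delta$. Define
$$t_j=\frac{\sin\theta_j\sin\theta_{j+1}}{\cos\delta},\qquad\text{so that}\qquad1-t_j=\frac{\cos\theta_j\cos\theta_{j+1}}{\cos\delta}.$$
Substitute $u=\sin^2\theta$. On $(\theta_j,\theta_{j+1})$, the function
$$\frac{u-t_j}{\sin\theta\cos\theta}=(1-t_j)\tan\theta-t_j\cot\theta$$
increases from $-\tan\delta$ to $\tan\delta$, except that its limit at $\theta=0$ and at $\theta=\pi/2$ is $0$. In particular, $(t_j)$ is a splitting of $\vec v^{\,*}$. Let $K$ be twice the absolute value of this function, and put $h=u(1-u)q(u)$. Lemma 3 gives
$$C_\mu(\vec v^{\,*})\le\int_0^{\pi/2}K\,h\,d\theta,\qquad0\le K\le2\tan\delta.\tag{8}$$

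An antiderivative of $\frac{u-t}{u(1-u)}$ is $-t\ln u-(1-t)\ln(1-u)$. Moreover, $v_j^*v_{j+1}^*=t_j^2\cos^2\delta$ and $(1-v_j^*)(1-v_{j+1}^*)=(1-t_j)^2\cos^2\delta$. It follows that
$$\int_{\theta_j}^{\theta_{j+1}}K\,d\theta=\int_{v_j^*}^{v_{j+1}^*}\frac{|u-t_j|}{u(1-u)}\,du=-2\ln\cos\delta\le\delta\tan\delta,$$
where the inequality comes from the convexity of $\tan$.

Thus, on each gap, the function $g=K/\tan\delta-1$ satisfies $|g|\le1$ and $\int g\,d\theta\le0$. Let $\bar h\ge0$ be the midpoint of the range of $h$ on that gap. Then $\int gh\,d\theta\le\int g\,(h-\bar h)\,d\theta$, which is at most $\delta/2$ times the oscillation of $h$ on the gap. Summing over the gaps,
$$C_\mu(\vec v^{\,*})\le\tan\delta\Big(\int_0^{\pi/2}h\,d\theta+\frac\delta2\,\mathrm{TV}(h)\Big),\tag{9}$$
where $\mathrm{TV}$ denotes total variation. By Lemma 5,
$$\int_0^{\pi/2}h\,d\theta=\frac12\int_0^1\sqrt{u(1-u)}\,q\,du\le\frac\pi{16}A^2.\tag{10}$$

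We next show that $\mathrm{TV}(h)\le A^2$. For $u\le\frac12$, write $h=(1-u)b(u)$, where $b(u)=uq(u)$ is non-decreasing by (2) and (3). Integrating by parts, the variation of $h$ over $(0,\frac12]$ is at most
$$\int_0^{1/2}(1-u)\,db+\int_0^{1/2}b\,du\le\frac14q\Big(\frac12\Big)+2\int_0^{1/2}uq\,du.$$
Adding the symmetric estimate gives $\mathrm{TV}(h)\le\frac12q(\frac12)+2\int_0^1mq\,du$.

Since $1/q$ is concave, $q$ is convex and satisfies $q(\frac{u+u'}2)\le\sqrt{q(u)q(u')}$. Also, $4m$ is the density of the average of two independent uniform variables. Hence
$$q\Big(\frac12\Big)\le4\int_0^1mq\,du\le A^2,$$
and so $\mathrm{TV}(h)\le A^2$.

Combining this with (5), (9) and (10), we obtain
$$\frac{C_\mu(\vec v^{\,*})}{O_k(\mu)}\le4(k+1)\tan\delta\,\Big(\frac\pi{16}+\frac\delta2\Big)=\frac\pi4(k+5)\tan\delta.$$
Using (8) in place of (9) gives the bound $\frac\pi2(k+1)\tan\delta\le\frac{\sqrt3\,\pi}2<3$. The second inequality of Theorem 2 completes the proof. ∎

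*Remark 2.* Equally spaced percentiles do not give a bounded ratio. Take $v_j=\frac{2j-1}{2k}$, which is optimal for the uniform law. By (5),
$$C_{\mu^-}(\vec v)\ge\sum_{j=1}^{k-1}\frac{(v_{j+1}-v_j)^2}{2(v_j+v_{j+1})}=\sum_{j=1}^{k-1}\frac1{4kj}.$$
Since $O_k(\mu^-)\le1/k$, the ratio is at least $\frac14\ln k$.

## 5 The Minimax Ratio Beyond Log-Concavity

We now enlarge the class of priors and locate the point at which a bounded ratio becomes impossible. All the lower bounds in this section use compactly supported power laws.

### 5.1 The Two Sides of the Threshold

**Theorem 4.** *Let $k\ge2$.*

1. *If $-\frac12<s<0$, then $R_k(\mathcal C_s)\le16\big(\frac{1+s}{1+2s}\big)^2$.*
2. *If $s<-\frac12$, then $\min\{\frac12,1+\frac1{2s}\}\,(k-1)\le R_k(\mathcal C_s)\le2k$. For the class of all unimodal priors, $\frac{k-1}2\le R_k\le2k$.*

*Proof.* 1. Let $\beta=\frac1{1+s}\in(1,2)$ and $\mu\in\mathcal C_s$. Rescale $\mu$ so that $q(\frac12)=1$. By (2) and (3), $J=q^{-1/\beta}$ satisfies $2m\le J\le2$. Hence
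$$\tfrac14\le q\le(2m)^{-\beta}.$$
By Lemma 3 and comparison with a uniform law, the left inequality gives $O_k(\mu)\ge\frac1{16k}$.

Let $\nu$ be the prior with median $0$ whose quantile function has derivative $(2m)^{-\beta}$. Its density is proportional to $(c_0+|x|)^{1/s}$ for some $c_0>0$, so it is log-convex on each half-line. Its value of $A$ is $\frac2{2-\beta}$.

Let $k'$ be the odd number in $\{k-1,k\}$. Choose $k'$ percentiles that divide $\int(2m)^{-\beta/2}du$ into $k'+1$ equal parts, and repeat one of them if $k'<k$. The resulting vector $\vec v$ contains $\frac12$ and does not depend on $\mu$. By Lemmas 3 and 4,
$$C_\mu(\vec v)\le C_\nu(\vec v)\le\frac1{k(2-\beta)^2}.$$
Since $2-\beta=\frac{1+2s}{1+s}$, the claim follows from (4).

2\. By Khinchine's representation, a unimodal prior is a mixture of uniform laws on intervals that have the mode as an endpoint. On such an interval of length $\ell$, a facility at the mode costs $\ell/2$, while any $k$ facilities cost at least $\ell/(4k)$. A facility at the median of the prior costs no more than one at the mode. So every percentile vector containing $\frac12$ has ratio at most $2k$.

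For the lower bounds, it suffices to treat $-1\le s<-\frac12$, because the classes are nested. Let $\alpha=-1/s\in[1,2)$, and let $\mu_\varepsilon\in\mathcal C_s$ have density $c_\varepsilon x^{-\alpha}$ on $[\varepsilon,1]$. By (6),
$$O_k(\mu_\varepsilon)\le\frac{c_\varepsilon}{(2-\alpha)^2(k-1)}.$$
As $\varepsilon\to0$, we have $Q(u)\to0$ for every $u<1$, while $Q(1)=1$. For any fixed $\vec v$, Fatou's lemma therefore gives
$$\liminf_{\varepsilon\to0}\frac{C_{\mu_\varepsilon}(\vec v)}{c_\varepsilon}\ge\int_0^{1/2}x^{1-\alpha}dx\ge\frac1{2(2-\alpha)}.$$
By (4), $R_k(\mathcal C_s)\ge(1-\frac\alpha2)(k-1)$. ∎

### 5.2 The Critical Class

At $s=-\frac12$ the natural coordinate is logarithmic, and we use the following estimate in place of (5).

**Lemma 6.** *Let $L$ be an interval of finite length $\ell$. Let $Z\subset[-\infty,\infty]$ be a finite set with at most $N-1$ points in the interior of $L$, and let $d(\tau)$ be the distance from $\tau$ to $Z$. Then*
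$$\int_L\big(1-e^{-d(\tau)}\big)\,d\tau\ge\frac{\ell^2}{4N+\ell}.$$

*Proof.* The set $\{\tau\in L:d(\tau)\le z\}$ has measure at most $2Nz$. With $x=\ell/(2N)$, the integral is thus at least
$$\int_0^\infty e^{-z}(\ell-2Nz)_+\,dz=2N(x-1+e^{-x}).$$
Now use $e^{-x}\ge\frac{2-x}{2+x}$. ∎

**Theorem 5.** *As $k\to\infty$, we have $R_k(\mathcal C_{-1/2})=(1+o(1))\ln k$.*

*Proof.* We estimate the right-hand side of (4). Throughout, $k$ is large and every $o(1)$ term depends on $k$ only.

*Lower bound.* Fix $\vec v$, and let $R\ge1$ be the supremum of $C_\mu(\vec v)/O_k(\mu)$ over $\mathcal C_{-1/2}$. We may assume $R<\infty$. Since the class is invariant under reflection, we may also assume that at most $k/2$ entries of $\vec v$ exceed $\frac12$. Put $\sigma_j=-\ln(1-v_j)\in[0,\infty]$, let $d$ be the distance to $\{\sigma_1,\dots,\sigma_k\}$, and define
$$\Phi(T)=\int_0^T\big(1-e^{-d(\tau)}\big)\,d\tau.$$

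For $T>0$, let $\mu_T\in\mathcal C_{-1/2}$ have density $c_Tx^{-2}$ on $[1,ke^T]$. By (6) and a direct computation,
$$O_k(\mu_T)\le\frac{c_T(T+\ln k)^2}{4(k-1)},\qquad\frac1{Q(u)}=1-u+\frac{u\,e^{-T}}k.$$
For $x,y>0$ we have $\frac{|x-y|}x\ge1-\min\{\frac xy,\frac yx\}$, and the right-hand side is an $x$-Lipschitz function of $1/y$. Take $x=e^\tau$ and replace $1/Q(v_j)$ by $1-v_j$. This gives
$$\frac{|e^\tau-Q(v_j)|}{e^\tau}\ge1-e^{-|\tau-\sigma_j|}-\frac{e^{\tau-T}}k.$$
Taking the minimum over $j$ and integrating over $0\le\tau\le T$, we get $C_{\mu_T}(\vec v)\ge c_T(\Phi(T)-\frac1k)$. Therefore
$$\Phi(T)\le(1+o(1))\frac{R\,T^2}{4k}\qquad\text{for all }T\ge a:=\ln^2k.\tag{11}$$

Let $\lambda=1+1/\ln k$, and let $M$ be the largest integer with $b:=a\lambda^M\le k/\ln k$. Then $\ln(b/a)=(1+o(1))\ln k$ and $M=(1+o(1))\ln^2k$. Integration by parts and (11) give
$$\int_a^b\frac{\Phi'(\tau)}{\tau^2}\,d\tau\le\frac{\Phi(b)}{b^2}+2\int_a^b\frac{\Phi(\tau)}{\tau^3}\,d\tau\le(1+o(1))\frac{R\ln k}{2k}.$$

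To bound the same integral from below, consider the intervals $(a\lambda^{i-1},a\lambda^i)$, $1\le i\le M$. The $i$-th has length $\ell_i=(1-\lambda^{-1})a\lambda^i$. Let $n_i$ be the number of points $\sigma_j$ in it. Since $a>\ln2$, we have $\sum_in_i\le k/2$. By Lemma 6 and the Cauchy–Schwarz inequality,
$$\int_a^b\frac{\Phi'(\tau)}{\tau^2}\,d\tau\ge\sum_{i=1}^M\frac{(1-\lambda^{-1})^2}{4(n_i+1)+\ell_i}\ge\frac{M^2(1-\lambda^{-1})^2}{2k+4M+b}=(1-o(1))\frac{\ln^2k}{2k}.$$
Comparing the two estimates gives $R\ge(1-o(1))\ln k$.

*Upper bound.* Parametrize $u\in(0,1)$ by $\tau\in\mathbb R$, with $u=e^\tau/2$ for $\tau\le0$ and $u=1-e^{-\tau}/2$ for $\tau\ge0$. Then $m=e^{-|\tau|}/2$ and $du=m\,d\tau$. Given $\mu\in\mathcal C_{-1/2}$, regard $P=m^2q$ as a function of $\tau$. For the weight $w$ of any splitting,
$$\int_0^1wq\,du=\int_{\mathbb R}\frac wm\,P\,d\tau.$$

We decompose $P$ into indicators of intervals. By (2), $P=(m/J)^2$ with $J$ concave. By (3), $P$ is non-decreasing for $\tau\le0$ and non-increasing for $\tau\ge0$. Also by (3), $J\le2(1-m)J(\frac12)$, so
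$$P(\tau)\ge\Big(\frac m{1-m}\Big)^2P(0)\ge e^{-4|\tau|}P(0).$$
Finally, $\int P\,d\tau=\int mq\,du$ is finite, because $\mu$ has finite mean.

Put $\eta=1/\ln k$ and $z_0=e^{-4\eta}P(0)$. For $0<z<z_0$, the set $L_z=\{P>z\}$ is a bounded interval containing $[-\eta,\eta]$. Moreover,
$$\int_0^{z_0}\mathbf 1_{L_z}\,dz\ \le\ P\ \le\ e^{4\eta}\int_0^{z_0}\mathbf 1_{L_z}\,dz.\tag{12}$$

We first bound the optimal cost. Since $m(\tau')\ge m(\tau)e^{-|\tau-\tau'|}$, we have $|u(\tau)-u(\sigma)|\ge m(\tau)(1-e^{-|\tau-\sigma|})$ for every $\sigma\in[-\infty,\infty]$. So every splitting satisfies $w/m\ge1-e^{-d}$, where $d$ is now the distance to its points in the coordinate $\tau$. At most $k-1$ of these points are finite. Lemmas 3 and 6, together with (12), yield
$$O_k(\mu)\ge\int_0^{z_0}\gamma(|L_z|)\,dz,\qquad\text{where }\gamma(\ell)=\frac{\ell^2}{4k+\ell}.\tag{13}$$

We now construct the percentile vector. Let $p=\lfloor(k-1)/2\rfloor$ and $\tau_i=\eta^2(\xi^i-1)$ for $0\le i\le p$, where $\xi>1$ is chosen so that $\tau_p=k$. Then
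$$\xi-1=(2+o(1))\frac{\ln k}k.$$
Let $\vec v$ consist of the $2p+1$ percentiles $u(\pm\tau_i)$, with one repeated if $k$ is even. This vector does not depend on $\mu$.

Split the gap $(\tau_i,\tau_{i+1})$, of length $\Delta_i$, at the point $\sigma$ defined by $e^\sigma=(e^{\tau_i}+e^{\tau_{i+1}})/2$. Split the negative gaps symmetrically. On $(\tau_i,\tau_{i+1})$ we have $w/m=|1-e^{\tau-\sigma}|\le1$, and
$$\int_{\tau_i}^{\tau_{i+1}}\frac wm\,d\tau=2\ln\cosh\frac{\Delta_i}2\le\frac{\Delta_i^2}4.$$
On the two unbounded gaps, $w/m=1$.

We claim that
$$\int_0^T\frac wm\,d\tau\le(1+o(1))\,\gamma(T)\ln k\qquad\text{for all }T\ge\eta.\tag{14}$$
If $T>k/\sqrt{\ln k}$, the integral is at most $T\le(1+4\sqrt{\ln k})\,\gamma(T)$, which suffices. Otherwise $\gamma(T)=(1-o(1))\frac{T^2}{4k}$, and $T\in[\tau_i,\tau_{i+1})$ for some $i<p$. Since $\Delta_l=\eta^2\xi^l(\xi-1)$ and $\eta^2\xi^i\le T+\eta^2\le(1+\eta)T$, the integral is at most
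$$\sum_{l=0}^i\frac{\Delta_l^2}4\le\frac{\xi-1}8\,\xi^2\,(\eta^2\xi^i)^2\le(1+o(1))\frac{T^2\ln k}{4k}.$$
This proves (14).

The same bound holds on the negative half-line. Since $\gamma(\ell)/\ell$ is increasing, $\gamma$ is superadditive. Hence
$$\int_{L_z}\frac wm\,d\tau\le(1+o(1))\,\gamma(|L_z|)\ln k\qquad\text{for all }0<z<z_0.$$
By Lemma 3, (12) and (13), we conclude that $C_\mu(\vec v)\le(1+o(1))\,O_k(\mu)\ln k$. ∎

## 6 Conclusion and Future Works

We have measured how far the Bayesian guarantees of [1] extend when the shape of the prior is unknown. Among deterministic, anonymous, continuous, dominant-strategy truthful mechanisms, a fixed percentile vector is minimax optimal on every translation-invariant class of priors. As $k$ grows, the minimax limit ratio tends to $\pi^2/8$ on log-concave priors. On $s$-concave priors, it stays bounded exactly when $s>-\frac12$.

Our lower bounds do not cover randomized, discontinuous or non-anonymous mechanisms, or mechanisms that are truthful only in the Bayesian sense. The reduction in Theorem 2 also uses arbitrarily large translations of the prior. Remark 1 shows that Theorem 1 needs continuity, but we do not know whether Theorem 2 does.

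Two quantitative questions also remain. The first is whether the limit ratio of the Chebyshev mechanism on log-concave priors is at most $\pi^2/8$ for every $k$. The second is how large $n$ must be, in terms of $k$, for the guarantee of Theorem 3 to hold approximately and uniformly over the class.
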